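# A short proof that tuned two-sided Rayleigh quotient iteration and simplified two-sided Jacobi-Davidson are equivalent under Petrov-Galerkin solves

Claude

*Autonomous unpublished manuscript*

**Abstract**

Freitag and Kürschner showed that, for the generalized eigenproblem, $i+1$ Petrov-Galerkin-Krylov steps within two-sided Rayleigh quotient iteration give the same directions as $i$ steps within the simplified two-sided Jacobi-Davidson method, if the former uses their rank-two tuned version of the preconditioner of the latter. A short, self-contained proof of this theorem is given which needs no Krylov bases, no block elimination and no Sherman-Morrison-Woodbury formula. As in the original result, arithmetic is exact, the inner solves start from zero, and the projected preconditioner and the Jacobi-Davidson iterates are assumed to be well defined. The proof holds for every shift. It also identifies the scaling factors and decides when the Rayleigh quotient iterates exist.

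## 1 Motivation

We are concerned with the computation of an eigentriple of the generalized eigenvalue problem

$$Ax=\lambda Mx,\qquad A^Hy=\overline{\lambda}M^Hy, \tag{1}$$

with $A,M\in\mathbb{C}^{n\times n}$. Given approximations $u$ and $v$ to $x$ and $y$, two-sided Rayleigh quotient iteration (TRQI) obtains new ones from a shifted linear system and its adjoint. The simplified two-sided Jacobi-Davidson method (TJD) [6, 10] instead computes corrections to $u$ and $v$ from two projected systems. For large matrices these systems are treated by a few steps of a preconditioned Krylov method, and one may ask whether the two approaches then still agree.

For Hermitian problems and unpreconditioned Galerkin solves, Simoncini and Eldén [8] proved that the one-sided methods do. Freitag and Spence [3] included preconditioning by means of a *tuned* preconditioner, and the generalized problem was treated in [4]; see also [11]. The two-sided result for $M=I$ without preconditioning is due to Hochstenbach and Sleijpen [6, Proposition 5.5]. The theorem of Freitag and Kürschner [2, Theorem 12] covers two-sided methods, general $M$ and preconditioning together. This equivalence theorem is our subject. The convergence estimates in [2] are independent of it and are not discussed here.

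The proof in [2] is modelled on the earlier ones, in particular those in [8, 3, 6, 4]. It inverts the tuned preconditioner by the Sherman-Morrison-Woodbury formula and identifies three families of subspaces on each side, with the help of lemmas from [6, 4]. It then introduces biorthonormal bases, writes out the TJD iterates in these bases, and recovers the same expressions by elimination in a bordered system of order $i+1$ for TRQI.

In this paper neither pair of iterates is computed. We work with the original unknowns rather than the preconditioned ones, and observe that *both methods impose the same homogeneous conditions on the new vector, and these determine it up to a factor*. The only preparation needed is one matrix product and a one-line induction.

The ingredients have precedents. The formula for the inverse in Lemma 1 and, in substance, the relation between the Krylov subspaces are contained in [2, Lemma 11] and its proof; both are proved afresh here. Lemma 2 is the invariance of controllable subspaces under state feedback, which is classical in control theory (see, e.g., [1]). Splitting an orthogonality condition along a sum of subspaces is a standard device for augmented Krylov methods [5]. Our contribution is the resulting proof, which uses no result from the literature.

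Section 2 describes the two methods and their inner solver. Section 3 contains the proof and its consequences, and Section 4 a small example.

**Notation used in this paper** The conjugate transpose of $B$ is $B^H$, and $\perp$ refers to the Euclidean inner product. We write $\mathcal{K}_i(B,b)=\operatorname{span}\{b,Bb,\dots,B^{i-1}b\}$ and $\mathcal{K}_0(B,b)=\{0\}$. A single outer iteration is considered, so its index is omitted. Numbered statements of [2] refer to the preprint.

## 2 The two methods and the inner iteration

### 2.1 Linear systems and preconditioners

Let $v^HMu=1$, let $\theta\in\mathbb{C}$, and put

$$C:=A-\theta M,\qquad \Pi_1:=I-Muv^H,\qquad \Pi_2:=I-uv^HM .$$

The new vectors $u_+,v_+$ of TRQI approximately solve

$$Cu_+=Mu,\qquad C^Hv_+=M^Hv. \tag{2}$$

The new vectors of TJD are $u+s$ and $v+t$, where $s\perp M^Hv$ and $t\perp Mu$ approximately solve

$$\Pi_1C\Pi_2\,s=-\Pi_1Cu,\qquad \Pi_2^HC^H\Pi_1^H\,t=-\Pi_2^HC^Hv. \tag{3}$$

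Both methods normally use the Rayleigh quotient $\theta=v^HAu$, for which the right-hand sides of (3) are simply $-Cu$ and $-C^Hv$. We allow any $\theta$, so two-sided inverse iteration with a fixed shift is included.

Let $P$ be a nonsingular preconditioner with $\alpha:=v^HMP^{-1}Mu\neq0$. In TJD it is applied in the usual projected form [9], [2, (39)–(40)],

$$G:=P^{-1}-\frac{P^{-1}Mu\,v^HMP^{-1}}{\alpha}. \tag{4}$$

In TRQI it is replaced by the tuned preconditioner

$$\mathbb{S}:=\Pi_1P\Pi_2+Muv^HM. \tag{5}$$

Multiplying out gives

$$\mathbb{S}=P-Muv^HP-Puv^HM+(v^HPu+1)Muv^HM,$$

which is the rank-two modification [2, (35)]. Since $\Pi_2u=0$ and $\Pi_1^Hv=0$, it satisfies the tuning conditions $\mathbb{S}u=Mu$ and $\mathbb{S}^Hv=M^Hv$.

### 2.2 Petrov-Galerkin solves

Consider a pair of systems $Fp=b$, $F^Hq=c$, and let $N$ be the operator by which the preconditioner is applied. *Step $i$ of the Petrov-Galerkin method*, started from zero, is defined by

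$$
\begin{aligned}
p&\in\mathcal{U}:=\mathcal{K}_i(NF,Nb), & Fp-b&\perp\mathcal{V},\\
q&\in\mathcal{V}:=\mathcal{K}_i(N^HF^H,N^Hc), & F^Hq-c&\perp\mathcal{U}.
\end{aligned} \tag{6}
$$

We call the step *well defined* if (6) has exactly one solution $(p,q)$.

These are the iterates of preconditioned BiCG or two-sided Lanczos [7], and they are the ones considered in [2, (41)–(44)]. Indeed, there one sets $p=N\tilde p$ with $\tilde p\in\mathcal{W}:=\mathcal{K}_i(FN,b)$, takes $q\in\mathcal{V}$, and requires $FN\tilde p-b\perp\mathcal{V}$ and $N^H(F^Hq-c)\perp\mathcal{W}$. This is (6), because $N\mathcal{W}=\mathcal{U}$. In particular, the step is well defined whenever the projected Lanczos matrix is nonsingular, as is assumed in [2].

## 3 Equivalence of tuned TRQI and simplified TJD

The first lemma shows that $\mathbb{S}^{-1}$ and $G$ differ by a matrix of rank one, and the second that the relevant Krylov subspaces are unaffected by this difference.

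**Lemma 1** (The two preconditioners). *For $G$ and $\mathbb{S}$ in (4) and (5) we have*

$$GMu=0,\qquad v^HMG=0,\qquad G\Pi_1=G=\Pi_2G,\qquad \mathbb{S}^{-1}=G+uv^H.$$

*Proof.* The first two identities follow from the definition of $\alpha$, and they imply the third. The columns of $PG-I$ are multiples of $Mu$, which $\Pi_1$ annihilates. Hence $\mathbb{S}G=\Pi_1PG=\Pi_1$, and $\mathbb{S}(G+uv^H)=\Pi_1+Muv^H=I$. □

**Lemma 2** (Feedback invariance). *For all $B\in\mathbb{C}^{n\times n}$, $u,f\in\mathbb{C}^n$ and $j\ge0$, we have $\mathcal{K}_j(B+uf^H,u)=\mathcal{K}_j(B,u)$.*

*Proof.* Use induction on $j$: we have $\mathcal{K}_{j+1}(B,u)=\operatorname{span}\{u\}+B\,\mathcal{K}_j(B,u)$, and this sum is unchanged if multiples of $u$ are added to the images under $B$. □

**Theorem 3** (Equivalence, cf. [2, Theorem 12]). *Let $v^HMu=1$, $\theta\in\mathbb{C}$ and $i\ge0$, and let $P$ be nonsingular with $v^HMP^{-1}Mu\ne0$. Suppose that step $i$ of the Petrov-Galerkin method for the TJD equations (3), with $N=G$, is well defined. Denote its iterates by $s,t$ and put*

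$$\sigma:=v^HC(u+s).$$

*Then step $i+1$ for the TRQI equations (2), with $N=\mathbb{S}^{-1}$, has a solution if and only if $\sigma\neq0$. In that case the solution is unique and is given by*

$$u_+=\frac{u+s}{\sigma},\qquad v_+=\frac{v+t}{\overline{\sigma}}. \tag{7}$$

*Proof.* Since $G\Pi_1=G=\Pi_2G$, the spaces in (6) for TJD are

$$\mathcal{U}=\mathcal{K}_i(GC,\,GCu),\qquad \mathcal{V}=\mathcal{K}_i(G^HC^H,\,G^HC^Hv).$$

They lie in the ranges of $G$ and $G^H$, so $\mathcal{U}\perp M^Hv$ and $\mathcal{V}\perp Mu$. The projectors therefore drop out of (6), and $s,t$ are characterized by

$$s\in\mathcal{U},\quad C(u+s)\perp\mathcal{V},\qquad\qquad t\in\mathcal{V},\quad C^H(v+t)\perp\mathcal{U}. \tag{8}$$

For TRQI we have $\mathbb{S}^{-1}Mu=u$ and $\mathbb{S}^{-1}C=GC+uv^HC$. By Lemma 2, the first space in (6) at step $i+1$ is $\mathcal{K}_{i+1}(GC,u)=\operatorname{span}\{u\}+\mathcal{U}$. Likewise $\mathbb{S}^{-H}M^Hv=v$ and $\mathbb{S}^{-H}C^H=G^HC^H+vu^HC^H$, so the second is $\operatorname{span}\{v\}+\mathcal{V}$. As $\mathcal{V}\perp Mu$ and $v^HMu=1$, the conditions on $u_+$ read

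$$u_+\in\operatorname{span}\{u\}+\mathcal{U},\qquad Cu_+\perp\mathcal{V},\qquad v^HCu_+=1. \tag{9}$$

By (8), every multiple of $u+s$ satisfies the first two conditions. No other vector does: if $u_+\in\mu u+\mathcal{U}$ and $Cu_+\perp\mathcal{V}$, then $d:=u_+-\mu(u+s)$ lies in $\mathcal{U}$ and $Cd\perp\mathcal{V}$, so $s+d$ also solves (8), and $d=0$ by uniqueness. Thus (9) says precisely that $u_+=\mu(u+s)$ with $\mu\sigma=1$.

In the same way, the conditions on $v_+$ say that $v_+=\nu(v+t)$ with $\nu\,u^HC^H(v+t)=1$. This is $\nu\overline{\sigma}=1$, because (8) gives $(v+t)^HCu=(v+t)^HC(u+s)=\sigma$. □

If both pairs of iterates exist, (7) is the assertion of [2, Theorem 12], with the constants there identified as $\mu_1=1/\sigma$ and $\mu_2=1/\overline{\sigma}$. The fixed-shift version [2, Remark 14] is included, since $\theta$ was arbitrary.

**Corollary 4** (No preconditioner, cf. [2, Corollary 13], [6, Proposition 5.5]). *If $v^HM^2u\ne0$, then Theorem 3 applies with $P=I$ and the tuning operator $\mathbb{S}=\Pi_1\Pi_2+Muv^HM$. If $M=I$, it holds with no preconditioner in either method.*

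*Proof.* The first claim is the case $P=I$. If also $M=I$, then $\alpha=1$, $\mathbb{S}=I$ and $G=\Pi_1=\Pi_2$. For (3), the choices $N=G$ and $N=I$ then give the same spaces in (6). □

**Remark 5.** *Under the assumptions of Theorem 3, with $\sigma\ne0$, the inner residuals are proportional as well. By (7),*

$$Cu_+-Mu=\sigma^{-1}\,\Pi_1C(u+s),\qquad C^Hv_+-M^Hv=\overline{\sigma}^{-1}\,\Pi_2^HC^H(v+t),$$

*and the projected vectors on the right are the residuals of (3).*

**Remark 6.** *Theorem 3 requires nothing of the earlier inner steps. This matters for the Rayleigh quotient shift. There $i=0$ gives $s=t=0$ and $\sigma=v^HCu=0$, so the first inner step of tuned TRQI never has a solution. This is the BiCG breakdown found in [2, Theorem 10].*

**Remark 7.** *Every nonsingular matrix $S$ with $Su=Mu$ and $S^Hv=M^Hv$ is covered by Theorem 3, provided that TJD is preconditioned with $P=S$. Indeed, then $\alpha=1$ and $\Pi_1S\Pi_2=S-Muv^HM$, so (5) returns $\mathbb{S}=S$.*

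## 4 An example

The following example can be checked by hand. Let $u=v=e_1$ be the first unit vector, let $M=\operatorname{diag}(1,2,2)$, and take

$$A=\begin{bmatrix}1&1&2\\1&3&0\\1&0&4\end{bmatrix},\qquad P=\begin{bmatrix}1&0&0\\1&1&0\\0&0&1\end{bmatrix}.$$

The Rayleigh quotient is $\theta=1$, and $G=\operatorname{diag}(0,1,1)$, $\mathbb{S}=I$. One inner step of TJD gives

$$s=-\tfrac35(0,1,1)^T,\qquad t=-\tfrac35(0,1,2)^T,\qquad \sigma=-\tfrac95 .$$

Formula (7) yields $u_+=\frac19(-5,3,3)^T$ and $v_+=\frac19(-5,3,6)^T$. These vectors lie in $\mathcal{K}_2(C,e_1)=\operatorname{span}\{e_1,(0,1,1)^T\}$ and $\mathcal{K}_2(C^H,e_1)=\operatorname{span}\{e_1,(0,1,2)^T\}$, respectively. Their residuals $\frac19(0,-2,1)^T$ and $\frac19(0,-2,2)^T$ are orthogonal to the opposite spaces, as (6) requires.

With the untuned $P$, two inner steps of TRQI search in $\operatorname{span}\{(1,-1,0)^T,(0,0,1)^T\}$. With $\operatorname{diag}(1,1,2)$, which satisfies the tuning conditions but is not the matrix (5), they search in $\operatorname{span}\{e_1,(0,2,1)^T\}$. Neither space contains $u+s$. So the equivalence can fail both without tuning and with a tuned preconditioner unrelated to $P$.

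## 5 Conclusions

We have reproved the equivalence theorem of [2] under its original assumptions, directly from the Petrov-Galerkin conditions. When the TJD step is well defined, both methods select a vector from the same line

$$\{w\in\operatorname{span}\{u\}+\mathcal{U}:\ Cw\perp\mathcal{V}\}.$$

TJD normalizes it by $v^HMw=1$ and tuned TRQI by $v^HCw=1$, and the adjoint iterates are related in the same way. The argument relies on the orthogonality conditions (6), and makes no claim about residual-minimizing solvers such as GMRES or QMR.
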